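# Convex composite representation of regular semismooth programs in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Lipschitz, Clarke regular and semismooth function on a bounded open convex subset of $\mathbb R^n$ is shown to be the composition of a convex function on $\mathbb R^m$ with a Lipschitz, everywhere differentiable mapping, where $m$ depends only on $n$. This covers maxima of compact families of $C^1$ functions. Hence multi-objective semi-infinite minimax programs with $C^1$ data, over compact convex subsets of $\mathbb R^n$, are instances of the convex composite model of Jeyakumar and Yang. Examples show that semismoothness cannot be omitted from the theorem, and that its inner mapping cannot always be continuously differentiable.

*Key words:* Composite functions, semismooth functions, lower-$C^1$ functions, multi-objective problems, semi-infinite programming.

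## 1. Introduction

Consider the multi-objective problem

$$\text{(MP)}\qquad \text{V-minimize}\ \ (\varphi_1(x),\dots,\varphi_s(x))\quad\text{subject to}\quad x\in X,\ \ \psi_j(x)\le 0,\ j=1,\dots,l,$$

where $X\subset\mathbb R^n$ is compact and convex. Call a function *convex composite* if it equals $f\circ F$, where $f:\mathbb R^m\to\mathbb R$ is convex and $F$ is locally Lipschitz and Gâteaux differentiable. We call $m$ the *inner dimension*.

Following Jeyakumar [7], Jeyakumar and Yang [8] developed optimality and duality theory for problems with such data, and proposed them as a common framework for nonsmooth multi-objective programming. Their model keeps the inner dimension finite but does not require $F'$ to be continuous. This paper asks which problems that framework contains. Three examples show what is at issue.

**Example 1.1.** A lower-$C^2$ function is locally a convex function minus a multiple of $|x|^2$. It is therefore convex composite with $F(x)=(x,|x|^2)$; see [14, Section 10.F].

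**Example 1.2.** A maximum of $k$ functions of class $C^1$ is convex composite, but the obvious inner dimension is $k$.

**Example 1.3.** Let $\varphi(x)=\max_{y\in T}G(x,y)$, where $T$ is compact and $G$ and $\nabla_xG$ are jointly continuous. Such *lower-$C^1$* functions describe worst-case objectives, uniform approximation errors and semi-infinite constraints. The obvious inner mapping takes values in $C(T)$, which is in general infinite dimensional. Example 1.1 does not apply, since a whole scale of classes lies strictly between lower-$C^2$ and lower-$C^1$ [4].

We prove that all these functions are locally convex composite, with an inner dimension that depends only on the number of variables. The result holds for every Lipschitz function which is regular in the sense of Clarke [3] and semismooth in the sense of Mifflin [12]. This is the class studied by Spingarn [15].

The closest published representation theorem that we know is that of Example 1.1. Recent work on composite models enlarges the class of inner mappings [10] or studies their effect on stationary points [9], with the composition given in advance. In its dimension bound, and in its use of a bounded number of disjoint families of cells, our theorem resembles the superposition theorems of Kolmogorov and Ostrand [13].

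The proof exploits the weak differentiability assumption of [7, 8]. It suffices to find a composite function $h$ with the same first order singularities as $\varphi$. Then $\varphi-h$ is Lipschitz and differentiable, and can serve as one more inner coordinate. We construct $h$ by descending induction on the dimension of the subdifferential.

The paper is organized as follows. Section 2 states the theorem and collects preliminary results. Section 3 gives a smoothing procedure for convex functions, and Section 4 uses it to produce prescribed singularities on a closed set. Section 5 contains the induction. Section 6 returns to (MP) and examines the hypotheses.

## 2. The representation theorem and preliminary results

*Differentiable* means Fréchet differentiable, which for Lipschitz mappings on $\mathbb R^n$ is the same as Gâteaux differentiable. *Smooth* means $C^\infty$. We write $\mathbb B$ for the closed Euclidean unit ball, $\mathbb B(x,r)=x+r\mathbb B$, and $\sigma_B$ for the support function of a set $B$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the dimension.

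Let $\varphi$ be Lipschitz on an open set, and let $B(x)=\partial^0\varphi(x)$ be its Clarke subdifferential. The mapping $B$ is upper semicontinuous, with nonempty compact convex values. Regularity and semismoothness at $e$ together mean that, as $x\to e$,

$$\varphi(x)-\varphi(e)=\sigma_{B(e)}(x-e)+o(|x-e|),\tag{2.1}$$

$$p\cdot(x-e)=\sigma_{B(e)}(x-e)+o(|x-e|)\quad\text{uniformly for }p\in B(x).\tag{2.2}$$

Lower-$C^1$ functions have these properties [12, 15].

**Theorem 2.1.** *For each $n$ there are an integer $m$ and a constant $C$ with the following property. Let $\Omega\subset\mathbb R^n$ be bounded, open and convex. Let $\varphi:\Omega\to\mathbb R$ be Lipschitz, and regular and semismooth at every point. Then $\varphi=f\circ F$, where $f:\mathbb R^m\to\mathbb R$ is convex and $1$-Lipschitz, $F:\Omega\to\mathbb R^m$ is everywhere differentiable, and $\operatorname{Lip}F\le C\operatorname{Lip}\varphi$.*

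Our first lemma is the standard partition of unity for slowly varying norms [6, Section 1.4]. The splitting into families follows from the usual volume bound on the number of neighbours of a cell.

**Lemma 2.1.** *Let $O\subset\mathbb R^d$ be open. Let $\|\cdot\|_a$, $a\in O$, be norms such that $\|z-a\|_a\le1/8$ implies $z\in O$ and $\frac14\|\cdot\|_a\le\|\cdot\|_z\le4\|\cdot\|_a$. Then $O$ is covered by cells $Q=\{z:\|z-a_Q\|_{a_Q}<1/100\}$ whose dilates $3Q$ are locally finite in $O$ and split into $C$ families of pairwise disjoint sets. There are smooth $[0,1]$-valued functions $\theta_Q,\chi_Q$, which are $C$-Lipschitz for $\|\cdot\|_{a_Q}$, with*

$$\operatorname{supp}\theta_Q\subset Q,\qquad \sum\theta_Q=1\text{ on }O,\qquad \chi_Q=1\text{ on }2Q,\qquad\operatorname{supp}\chi_Q\subset3Q.$$

The next lemma absorbs errors of order $7/4$. Its proof uses the area of a Hölder path, an idea familiar from rough path theory [11].

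**Lemma 2.2.** *There are a Lipschitz $C^1$ mapping $\Phi:\mathbb R^n\to\mathbb R^{4n}$ and a bounded mapping $\ell$ such that $\ell(a)\cdot(\Phi(x)-\Phi(a))\ge|x-a|^{7/4}$ whenever $|x-a|\le1$.*

**Proof.** By summing over coordinates, we may take $n=1$. For $b\ge16$ let $z_k(x)=b^{-3k/8}\exp(\mathrm i b^kx)$, $k\ge0$, and $Z=\sum z_k$. Put

$$w(a,x)=\operatorname{Im}\Big[\sum_{j<k}\overline{(z_j(a)-z_j(x))}\,z_k(x)+\sum_{j\ge k}\overline{z_j(a)}\,(z_k(x)-z_k(a))\Big].$$

Then $w=\operatorname{Im}[\overline{Z(a)}Z(x)]-A_1(x)-A_2(a)$, with $A_1,A_2$ bounded and continuous.

Let $r=|x-a|\in(0,1]$. The terms with $j=k$ are $b^{-3k/4}\sin b^k(x-a)$. The other terms have total absolute value at most

$$Cb^{-3/8}\sum_jb^{-3j/4}\min\{2,b^jr\}\le Cb^{-3/8}r^{3/4}.$$

Integrate, and keep only the index $k$ with $1/b<b^kr\le1$. This gives

$$\int_a^xw(a,y)\,dy\ge\sum_kb^{-7k/4}(1-\cos b^kr)-Cb^{-3/8}r^{7/4}\ge\big(\tfrac13b^{-1/4}-Cb^{-3/8}\big)r^{7/4}.$$

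Fix $b$ so that the last factor is positive, and let $\Phi$ be a primitive of $(\operatorname{Re}Z,\operatorname{Im}Z,A_1,1)$. □

We also need a Lipschitz form of the extension theorem of Aversa, Laczkovich and Preiss [1].

**Lemma 2.3.** *Let $E\subset\mathbb R^n$ be closed and nonempty, and let $Y:E\to\mathbb R^n$ be $M$-Lipschitz. Let $L$ be a matrix function of the first Baire class on $E$, with $|L|\le M$. Suppose that $Y(x)=Y(e)+L(e)(x-e)+o(|x-e|)$ as $x\to e$ in $E$, for each $e\in E$. Then $Y$ has a $CM$-Lipschitz extension to $\mathbb R^n$ which is smooth off $E$ and has derivative $L(e)$ at each $e\in E$.*

**Proof.** For each $j\ge1$, cover $E$ by closed sets $E_{j1},E_{j2},\dots$ such that $|L-L_{ji}|\le2^{-j}$ on $E_{ji}$, for matrices with $|L_{ji}|\le M$.

For $x\notin E$ put $d=\operatorname{dist}(x,E)$. Let $L_j(x)=L_{ji}$, where $i$ is least with $\operatorname{dist}(x,E_{ji})\le d+\sqrt d$. Let $A(x)=L_k(x)$, where $k\le1+1/d$ is greatest such that $|L_j(x)-L_{j-1}(x)|\le2^{2-j}$ for $1<j\le k$. Suppose $x\to e\in E$ with $|x-e|/d$ bounded. For each $j$, the chosen $i$ is eventually the least one with $e\in E_{ji}$. Hence $A(x)\to L(e)$.

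Apply Lemma 2.1 with $\|v\|_a=|v|/\operatorname{dist}(a,E)$, and let $e_Q\in E$ be nearest to $a_Q$. Extend $Y$ by

$$\sum_Q\theta_Q(x)\,[Y(e_Q)+A(a_Q)(x-e_Q)].$$

The usual Whitney estimate gives the Lipschitz bound. Each bracket active at $x$ differs from $Y(e)+L(e)(x-e)$ by $o(|x-e|)+O(|A(a_Q)-L(e)|\,d)$, and this is $o(|x-e|)$. □

## 3. Smoothing convex functions while preserving contact

Let $\sigma:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $l\le\sigma$ be affine. We shall replace $\sigma-l$ by a smooth expression which vanishes at any prescribed point where $\sigma-l$ is small. The number of terms in the expression will depend only on $d$.

For $\tau>0$, let $\|\cdot\|_{a,\tau}$ be the seminorm with unit ball

$$\{v:\sigma(a+v)+\sigma(a-v)-2\sigma(a)\le\tau\},$$

and put $s_\tau(a,z)=\tau\min\{1,\|z-a\|_{a,\tau}^2\}$. These balls are analogues of Macbeath regions [5]. Clearly $\|v\|_{a,\tau}\le2|v|/\tau$.

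If $l_a$ supports $\sigma$ at $a$, then $0\le\sigma-l_a\le\tau$ on the unit ball about $a$. Hence $\|z-a\|_{a,\tau}\le1/2$ implies $\|\cdot\|_{z,\tau}\le4\|\cdot\|_{a,\tau}$. Exchanging $a$ and $z$ gives the slow variation required in Lemma 2.1.

Call $(a,l)$ a *contact pair* if $l\le\sigma$ is affine and $\sigma(a)-l(a)\le1$.

**Proposition 3.1.** *For each $d\ge0$ there is an integer $M_d$, and for each $\varepsilon>0$ there are $A\ge1$ and $\tau_1,\dots,\tau_d\in[1,A]$, with the following property. For every convex $1$-Lipschitz $\sigma$ on $\mathbb R^d$ there is a function*

$$K(a,l;z)=h(z)-l(\Theta(z))-\lambda(a,l)\cdot W(z),$$

*where $h,\Theta,W$ are smooth, $W$ has $M_d$ components, $\lambda$ is smooth in $a$ and affine in $l$, and*

$$|h-\sigma|,\ |\Theta-\mathrm{id}|,\ |W|\le A,\qquad|\Theta'|\le M_d,\qquad|W'|\le\varepsilon.$$

*Every contact pair satisfies $|\lambda(a,l)|\le1$ and, for all $z$,*

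$$-\varepsilon\sum_{j=1}^ds_{\tau_j}(a,z)\le K(a,l;z)\le[\sigma(z)-l(z)-1]^++\varepsilon|z-a|.\tag{3.1}$$

By rescaling, the gap $1$ in the definition of a contact pair and in (3.1) may be replaced by any $\gamma>0$. Then $A$ and the $\tau_j$ are multiplied by $\gamma$.

**Proof.** For $d=0$ take $h=\sigma$, $\lambda=\sigma-l$ and $W=1$.

Let $d\ge1$ and $\varepsilon\le1/4$. It suffices to obtain the bounds with $C\varepsilon$ in place of $\varepsilon$ and with $|\lambda|\le C$. Let $A',\tau_1,\dots,\tau_{d-1}$ be given by the case $d-1$ with gap $2$. Take $\tau=\tau_d$ large in terms of $A'$ and $\varepsilon$.

If some $\|\cdot\|_{a,\tau}$ is not a norm, then $\sigma$ is affine on a line. All the functions $\sigma-l$ are then constant in the direction of that line, and the case $d-1$ applies directly. So assume that all these seminorms are norms, and take the cells of Lemma 2.1.

We shall twice add to $K$ a term $\mu|\Xi(z)-\Xi(a)|^2$, with $\Xi$ smooth, $|\Xi|\le C$ and $\mu|\Xi'|\le C\varepsilon$. Such a term is at most $C\varepsilon|z-a|$. It has the required form, with $\mu\Xi$ and the constant $\mu$ as new components of $W$.

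*Step 1: long cells.* Let $e_Q$ be a vector of greatest Euclidean length in the unit ball of $\|\cdot\|_{a_Q,\tau}$. Call $Q$ *long* if $|e_Q|\ge\tau^2$, and *short* otherwise.

For a long cell put $\xi_Q(z)=e_Q\cdot(z-a_Q)/|e_Q|^2$ and $\kappa=1/(200\tau)$. Take a smooth partition of unity in the variable $\xi_Q$, subordinate to the intervals $|\xi_Q-i\kappa|<\kappa$, $i\in\mathbb Z$. Take also cutoffs equal to $1$ on the doubled intervals and supported in the tripled ones. Multiply these by $\theta_Q$ and $\chi_Q$ respectively, to obtain $\theta_\alpha,\chi_\alpha$ for $\alpha=(Q,i)$. A short cell is a single index $\alpha$. We have $|\theta_\alpha'|\le C/\tau$, and the supports of the $\chi_\alpha$ split into $C$ disjoint families.

Fix $\alpha=(Q,i)$. Let $\pi z=z-(\xi_Q(z)-i\kappa)e_Q$, and let $l_Q$ support $\sigma$ at $a_Q$. Consider a contact pair with $a\in3Q$. On the $\|\cdot\|_{a_Q,\tau}$-ball of radius $1/2$ about $a_Q$, the functions $\sigma-l_Q$ and $l-l_Q$ have Lipschitz constants at most $2\tau$ and $4\tau$ in that norm. Therefore

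$$|(\sigma-l)(z)-(\sigma-l)(\pi z)|\le1\quad\text{on }\operatorname{supp}\chi_\alpha.\tag{3.2}$$

Let $K^0$, with mapping $\Theta^0$, be given by induction on the hyperplane $\xi_Q=i\kappa$. Put $K_\alpha(a,l;z)=K^0(\pi a,l;\pi z)$. This has the form $h_\alpha-l(\Theta_\alpha)-\lambda_\alpha\cdot W_\alpha$ with $\Theta_\alpha(z)=\Theta^0(\pi z)+z-\pi z$, because

$$l(z)-l(\pi z)=l_Q(z)-l_Q(\pi z)+\frac{(\nabla l-\nabla l_Q)\cdot e_Q}{\tau}\;\tau(\xi_Q(z)-i\kappa).$$

On $\operatorname{supp}\chi_\alpha$, the new component $\tau(\xi_Q-i\kappa)$ is bounded by $1$ and has gradient at most $1/\tau$. Also $|h_\alpha-\sigma|\le A'+1$ and $|\lambda_\alpha|\le C$ there.

For $a,z\in\operatorname{supp}\chi_\alpha$, (3.2) gives the upper bound in (3.1) for $K_\alpha$. For $j<d$ we have $\|e_Q\|_{a,\tau_j}\le4\tau/\tau_j$, so $\|\pi a-a\|_{a,\tau_j}\le1/8$. Slow variation then gives

$$K_\alpha\ge-\varepsilon\sum_{j<d}s_{\tau_j}(\pi a,\pi z)\ge-C\varepsilon\sum_{j<d}s_{\tau_j}(a,z)-C\tau^2|\xi_Q(z)-\xi_Q(a)|^2.\tag{3.3}$$

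For a short cell take $\Theta_\alpha=\mathrm{id}$, $W_\alpha=0$, $\lambda_\alpha=0$, and $h_\alpha$ smooth and within $1$ of $\sigma$.

Now glue. Use $\sum\theta_\alpha h_\alpha$ and $\sum\theta_\alpha\Theta_\alpha$. For each disjoint family, use the block $\sum\theta_\alpha W_\alpha$ with coefficient $\sum\chi_\alpha(a)\lambda_\alpha$. The derivative bounds hold since $A'/\tau\le\varepsilon$. The resulting function is $\sum\theta_\alpha(z)K^*_\alpha$, where $K^*_\alpha=K_\alpha$ if $\chi_\alpha(a)=1$. In all cases,

$$|K_\alpha^*-(\sigma-l)(z)|\le CA'\quad\text{on }\operatorname{supp}\theta_\alpha.\tag{3.4}$$

Put $\zeta(\xi)=(\xi,\exp(\mathrm i\tau^{1/3}\xi),\exp(\mathrm i\tau^{2/3}\xi))$. Dividing the range of $|\xi-\xi'|$ at $\tau^{-2/3}$ and $\tau^{-1/3}$ shows that

$$\tau^{2/3}|\zeta(\xi)-\zeta(\xi')|^2\ge c\min\{1,\tau^2|\xi-\xi'|^2\}.$$

Let $\Xi$ have one block $\sum\chi_Q\zeta(\xi_Q)$ for each disjoint family of long cells, so that $|\Xi'|\le C/\tau$. Add the term $\Pi=C_1A'\tau^{2/3}|\Xi(z)-\Xi(a)|^2$, with $C_1$ a large dimensional constant, and call the sum $K^1$.

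Suppose that $z$ lies in no short cell, and that $\theta_\alpha(z)\ne0$ for $\alpha=(Q,i)$. There are three cases.

- If $a\in2Q$ and $|\xi_Q(a)-i\kappa|\le2\kappa$, then $K^*_\alpha=K_\alpha$, and $\Pi$ absorbs the last term of (3.3).
- If $a\in2Q$ and $|\xi_Q(a)-i\kappa|>2\kappa$, then $\Pi$ absorbs the error in (3.4), and $|z-a|\ge c\tau$.
- If $a\notin2Q$, then $s_\tau(a,z)\ge c\tau$ and $|z-a|\ge c\tau$, and (3.4) applies.

In each case $K^*_\alpha+\Pi$ satisfies (3.1) with $C\varepsilon$. Hence so does $K^1$, for $z$ outside the short cells. Let $A^1\ge1$ bound its functions $h-\sigma$, $\Theta-\mathrm{id}$ and $W$.

*Step 2: short cells.* If $Q$ is short, the convex hull of $\partial\sigma(\mathbb B(a_Q,\tau^2))$ has width at least $1/\tau$ in every direction. It therefore contains a ball $\mathbb B(q_Q,c/\tau)$, and so

$$\sigma(z)-\sigma(a_Q)\ge q_Q\cdot(z-a_Q)+(c/\tau)|z-a_Q|-2\tau^2.$$

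Adding two such inequalities shows that $|q_Q-q_{Q'}|\le c/\tau$ implies $|a_Q-a_{Q'}|\le C\tau^3$. Thus the short cells are covered by $N$ balls of radius $\rho_0$, where $N$ and $\rho_0$ depend only on $d$ and $\varepsilon$.

For a centre $v$ of one of these balls, put $\sigma_r(w)=(\sigma(v+rw)-\sigma(v))/r$. For contact pairs with $|a-v|\le r$, the identity $l(v)=2l(a)-l(2a-v)$ gives

$$\sigma(v)-l(v)\le2+2r\max_{\mathbb B}(\sigma_{2r}-\sigma_r).$$

The functions $\sigma_r$ increase with $r$, and on $\mathbb B$ they are $1$-Lipschitz and bounded by $1$. Integration over $\mathbb B$ shows that the maximum exceeds $\varepsilon^2$ for at most $C\varepsilon^{-2d-2}$ terms of any dyadic sequence of radii.

We can therefore choose $\rho\ge\max\{4\rho_0,A^1/\varepsilon\}$, bounded in terms of $d$ and $\varepsilon$, with two properties. First, for every centre $v$ and every contact pair,

$$\sigma(v)-l(v)\le4\varepsilon\rho\quad\text{if }|a-v|\le\rho/\varepsilon.\tag{3.5}$$

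Second, no distance between centres lies in $(\rho/2,20N^2\rho)$.

Select a maximal set of centres $v_1,v_2,\dots$ at mutual distances at least $20N^2\rho$. The balls $\mathbb B(v_i,\rho)$ cover the short cells. Take cutoffs $\theta_i$ equal to $1$ on $\mathbb B(v_i,\rho)$ and supported in $\mathbb B(v_i,2\rho)$. Take cutoffs $\chi_i$ equal to $1$ on $\mathbb B(v_i,3\rho)$ and supported in $\mathbb B(v_i,4\rho)$. Take a smooth $\Xi$ with values in $[0,1]$, equal to $i/N$ on $\mathbb B(v_i,4\rho)$, with $|\Xi'|\le C/(N^2\rho)$. With $\theta=\sum\theta_i$ and $b_i=\sigma(v_i)-l(v_i)\ge0$, define

$$K=(1-\theta(z))K^1+\sum_i\theta_i(z)\Big[b_i-\sum_j\chi_j(a)b_j\Big]+4\varepsilon\rho N^2|\Xi(z)-\Xi(a)|^2.$$

This has the required form. The mapping $\Theta$ is replaced by $(1-\theta)\Theta+\sum\theta_iv_i$. The coefficient of the new component $\varepsilon\rho\theta$ of $W$ is bounded by (3.5).

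Let $\theta_i(z)\ne0$. The bracket can be negative only if $\chi_j(a)\ne0$ for some $j\ne i$, and then the last term compensates. For the upper bound, the bracket vanishes if $|a-v_i|\le3\rho$. It is at most $4\varepsilon|z-a|$ if $3\rho<|a-v_i|\le\rho/\varepsilon$. In the remaining case it is at most $(\sigma-l)(z)+4\rho$, and $\rho\le2\varepsilon|z-a|$. This proves (3.1). □

We remove the negative terms in (3.1) by logarithmic Laplace smoothing, as used in [2].

**Corollary 3.1.** *Let $0<\varepsilon<1$, and let $\gamma>0$ be small in terms of $n$ and $\varepsilon$. Let $B\subset\mathbb B$ be a compact convex set containing a ball of radius $\gamma^{n+1}$. For unit vectors $v,z$ there is a function*

$$K(v,p;z)=h(z)-p\cdot\Theta(z)-\lambda(v,p)\cdot W(z)-\varepsilon(q(v)-p)\cdot z,$$

*with smooth ingredients, $\lambda$ affine in $p$, $q(v)\in B$, and at most $C$ components in $W$, such that:*

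1. *$|h-\sigma_B|,\ |\Theta-\mathrm{id}|,\ |W|\le\sqrt\gamma$, while $|\Theta'|\le C$ and $|W'|\le\varepsilon$;*
2. *$h(z)-p\cdot\Theta(z)\ge0$ for $p\in B$;*
3. *if $p\in B$ and $\sigma_B(v)-p\cdot v\le\gamma$, then $|\lambda(v,p)|\le2$ and*
$$0\le K(v,p;z)\le[\sigma_B(z)-p\cdot z-\gamma]^++C\varepsilon|z-v|.$$

**Proof.** Take $\sigma=\sigma_B$, and define

$$\tilde\sigma_\tau(z)=\tau\log\int_Be^{p\cdot z/\tau}dp,\qquad S_\tau(v,z)=\tilde\sigma_\tau(z)-\tilde\sigma_\tau(v)-\nabla\tilde\sigma_\tau(v)\cdot(z-v).$$

We claim that $S_\tau\ge cs_\tau$. Give $B$ the probability density proportional to $e^{p\cdot v/\tau}$. Then $\nabla\tilde\sigma_\tau(v)=\mathbb Ep\in B$, and $S_\tau=\tau\log\mathbb Ee^\xi$, where $\xi=(p-\mathbb Ep)\cdot(z-v)/\tau$.

Let $H_s=\{p\in B:p\cdot v\ge\sigma(v)-s\tau\}$ and $p_0\in H_0$. By convexity, $H_s-p_0\subset s(H_1-p_0)$ for $s\ge1$. So the density is at least $c/\operatorname{vol}H_1$ on $H_1$. For $z\ne v$, let $w$ be the oscillation of $\xi$ on $H_1$, and put $y=(z-v)/w$. The same inclusion gives $\sigma(v\pm y)\le\sigma(v)\pm p_0\cdot y+\tau$, whence $\|z-v\|_{v,\tau}\le2w$. Moreover, $|\xi|\ge w/4$ on a homothetic copy of $H_1$, of ratio $1/4$, inside $H_1$. Thus

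$$\mathbb Ee^\xi=1+\mathbb E(e^\xi-1-\xi)\ge1+c\min\{1,w^2\},$$

which proves the claim.

Let $K^0$ be given by Proposition 3.1 with accuracy $c\varepsilon$, gap $\gamma$ and $l(z)=p\cdot z$. Let $\tilde\sigma$ and $S$ be the averages of $\tilde\sigma_\tau$ and $S_\tau$ over $\tau=\gamma\tau_1,\dots,\gamma\tau_n$. Then $K=(1-\varepsilon)K^0+\varepsilon S$ satisfies the inequalities for $K$ in (3). It has the stated form, with $q=\nabla\tilde\sigma$ and $\Theta=(1-\varepsilon)\Theta^0+\varepsilon\,\mathrm{id}$, apart from the term $\varepsilon(q(v)\cdot v-\tilde\sigma(v))$.

For $|v|\le1$, the set $H_1$ contains $p_0+(\tau/2)(B-p_0)$. Hence $\tilde\sigma-\sigma=O(\gamma\log(1/\gamma))$ on $\mathbb B$, with a constant depending on $n$ and $\varepsilon$. The extra term has the same order, since $\tilde\sigma(v)-\tilde\sigma(0)\le q(v)\cdot v\le\sigma(v)$. Add $\sqrt\gamma/2$ to $h$, which ensures (2). A constant component $\sqrt\gamma/2$ of $W$ then accounts for both this addition and the extra term. □

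## 4. Kernels with prescribed singularities

In this section and the next, $\varphi$ is as in Theorem 2.1. We rescale so that $\operatorname{diam}\Omega\le1$ and $\operatorname{Lip}\varphi\le1/2$.

Let $\Lambda$ be the set of pairs $t=(a,p)$ with $a\in\Omega$ and $p\in B(a)$. For a mapping $V$, write $\Delta V=V(x)-V(a)$. A *coefficient* is a bounded vector function on $\Lambda$. It is *affine* on an open set $O$ if it equals $A(a)(p,1)$ for $a\in O$, with $A$ a smooth matrix function. This is a local property.

A *tolerance* on an open set $U\subset\Omega$ is a continuous function $\eta:U\to(0,1]$, extended by zero. Put $\|\eta\|=\sup\eta$. A function $N$ on $\Lambda\times\Omega$ is *$\eta$-negligible* if, for some $\kappa$ with $|\kappa(t)|\le\eta(a)$,

$$|N(t,x)-\kappa(t)\cdot(x-a)|\le\|\eta\|\,|x-a|^{7/4}.$$

**Lemma 4.1.** *Let $\eta$ be a tolerance on $U$.*

(i) *Let $A$ be a smooth matrix function on $U$, and let $M>0$. There is a tolerance $\eta'$ on $U$ with the following property. Suppose that $Z$ is $M$-Lipschitz, $|Z|\le\eta'$, and $\nu,\nu'$ are coefficients bounded by $M$ with $\nu'=A(a)\nu$ for $a\in U$. Then $\nu'\cdot\Delta Z-\nu\cdot\Delta(A^{\mathrm T}Z)$ is $\eta$-negligible.*

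(ii) *Let $Z$ be bounded on $\Omega$ and smooth on $U$. There is a tolerance $\eta'$ on $U$ such that $\nu\cdot\Delta Z$ is $\eta$-negligible whenever $|\nu(t)|\le\eta'(a)$.*

**Proof.** (i) The expression equals $(\nu'-A(x)\nu)\cdot Z(x)$, read as zero for $x\notin U$. Put $\kappa(t)\cdot v=-((A'(a)v)\nu)\cdot Z(a)$ for $a\in U$, and $\kappa=0$ otherwise. Let $d$ be the distance to the complement of $U$.

If $|x-a|\ge d(x)/3$, then also $|x-a|\ge d(a)/4$. For small $\eta'$, both the expression and $\kappa\cdot(x-a)$ are then at most $\frac12\|\eta\||x-a|^{7/4}$ in absolute value. Otherwise their difference is at most a locally bounded multiple of $|x-a|^2|Z(a)|+|x-a||\Delta Z|$. We conclude using

$$|\Delta Z|\le(M|x-a|)^{3/4}(\eta'(a)+\eta'(x))^{1/4}.$$

(ii) This follows from Taylor's formula, with $\kappa=Z'(a)^{\mathrm T}\nu$. □

Let $E$ be relatively closed in $U$. An *$(E,\eta,M)$-kernel on $U$* is a nonnegative function on $\Lambda\times\Omega$ of the form

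$$D(t,x)=\Delta h-p\cdot\Delta\Psi-\lambda(t)\cdot\Delta W+N(t,x),\tag{4.1}$$

subject to the following conditions.

- **(K1)** $|h|,|\Psi|,|W|\le\eta$ on $\mathbb R^n$, $|\lambda(t)|\le\eta(a)$, and $N$ is $\eta$-negligible. Also $h(x)$, $\Psi(x)$, $W(x)$ and $\lambda(x,\cdot)$ vanish when $\operatorname{dist}(x,E)\ge\eta(x)$.
- **(K2)** $\Psi$ and $W$ are $M$-Lipschitz, and $W$ has at most $M$ components.
- **(K3)** On $U\setminus E$, the mappings $h,\Psi,W$ are smooth and $\lambda$ is affine.

For $a\in U\setminus E$, the function $D(t,\cdot)$ is differentiable and minimal at $a$, so its derivative vanishes there. Consequently

$$D(t,x)=O(|x-a|^{7/4}),\qquad|\Psi'(a)^{\mathrm T}(p-p')|\le2(M+1)\eta(a)\quad(p,p'\in B(a)),\tag{4.2}$$

where the first estimate is locally uniform on $U\setminus E$.

**Proposition 4.1.** *Let $u:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, $L\ge1$, smooth on $U\setminus E$ and zero elsewhere. Let $R\ge0$ be a function on $\Lambda\times\Omega$ with $R((a,p),a)=0$. Suppose that, for each $e\in E$,*

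$$\sigma_{B(e)}(u(x))-p\cdot u(x)\le R(t,x)+o(|a-e|+|x-e|)\tag{4.3}$$

*as $a,x\to e$, uniformly for $p\in B(a)$. Then for every tolerance $\eta$ there is an $(E,\eta,M)$-kernel $D\le R+\|\eta\||x-a|$, with $M$ depending only on $n$ and $L$. For each $e\in E$ and $p\in B(e)$ it satisfies, up to errors $o(|x-e|)$,*

$$\Psi(x)=u(x),\qquad W(x)=0,\qquad D((e,p),x)=\sigma_{B(e)}(u(x))-p\cdot u(x).\tag{4.4}$$

**Proof.** In this proof, constants may depend on $L$.

*Step 1: model sets.* For $j\ge1$ put $\varepsilon_j=2^{-6j}$. Take $\gamma_j\le2^{-16j}$ sufficiently small, in particular for Corollary 3.1, and put $\nu_j=\gamma_j^{n+1}$.

For each integer $i$ with $0\le i\le1/\nu_j$, consider the points $e\in E$ at which the spherical mean of $\sigma_{B(e)}$ lies in $[i\nu_j,(i+1)\nu_j)$. Each has an open neighbourhood in $U$ on which $B(\cdot)\subset B(e)+\nu_j\mathbb B$. Refine these neighbourhoods by $n+1$ families of disjoint open sets with the same union. For instance, use open stars in the barycentric subdivision of a fine triangulation.

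Give each member $G$ the *level* $j$, and a body $B_G=B(e)+\nu_j\mathbb B$ containing $B(y)$ for all $y\in G$. Give it also a *label*

$$\zeta_G=(1,2^{-j},\zeta'),\qquad\zeta'\in[0,1]^{8(n+2)}.$$

Here $\zeta'$ depends only on $j$, $i$ and the family, and its values for different choices of $i$ and family at level $j$ are at least $\gamma_j^{1/8}$ apart. This is possible because there are at most $\gamma_j^{-n-2}$ choices. Members with equal labels are identical or disjoint.

If two nested convex subsets of $\mathbb B$ have Hausdorff distance $s$, the means of their support functions differ by at least $cs^n$. Hence, for every $e\in E$ and every $j$, some $G\ni e$ of level $j$ satisfies

$$B(e)\subset B_G\subset B(e)+(\gamma_j/2)\mathbb B.\tag{4.5}$$

Let $K_G,h_G,\Theta_G,W_G,\lambda_G,q_G$ be given by Corollary 3.1 for $B_G,\varepsilon_j,\gamma_j$.

*Step 2: the kernel.* Apply Lemma 2.1 on $\{u\ne0\}$ with $\|v\|_a=L|v|/|u(a)|$. Put $\hat u=u/|u|$ and $\rho=\rho_Q=|u(a_Q)|$. Fix a large constant $C_0$, and then $j_0$ large in terms of $n,L,\|\eta\|$. Say that $G$, of level $j$, *suits* $Q$ if:

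- **(a)** $j_0\le j\le\rho^{-1/7}$, and $C_0(2^{-j}+\sqrt\rho)\le\eta$ on $3Q$;
- **(b)** $\mathbb B(a_Q,\rho^{1/3})\subset G$;
- **(c)** $B_G\subset B(e)+\gamma_j\mathbb B$ for some $e\in E$ with $|e-a_Q|\le j\rho$;
- **(d)** $\sigma_{B_G}(u(x))-p\cdot u(x)\le R(t,x)+\gamma_j|u(x)|$ whenever $x\in3Q$ and $|a-a_Q|\le j\rho$.

Assign to each $Q$ a suitable $G$ of greatest level, and discard $Q$ if there is none. By (a) and (c), the remaining cells are locally finite in $U\setminus E$. For each disjoint family of cells define

$$(y^1,y^2,y^3)(t)=\sum_Q2^{-j}\chi_Q(a)\big(\zeta_G,\ \lambda_G(\hat u(a),p),\ q_G(\hat u(a))-p\big),$$

where $G$ and $j$ are those assigned to $Q$. By (b), and by (d) with $x=a$, Corollary 3.1(3) applies to $(\hat u(a),p)$ when $a\in3Q$.

For $x\in Q$, use the coefficients of the family of $Q$ to define

$$K_Q(t,x)=|u|\Big[h_G(\hat u)-p\cdot\Theta_G(\hat u)-2^jy^2\cdot W_G(\hat u)-2^j\varepsilon_jy^3\cdot\hat u+2^{-3j}|2^jy^1-\zeta_G|^2\Big],$$

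with $u$ evaluated at $x$. Put $\tilde D=\sum\theta_Q(x)K_Q$. Expanding the square gives

$$\tilde D=h(x)-p\cdot\Psi(x)-\lambda(t)\cdot W(x),$$

where $\Psi=\sum\theta_Q|u|\Theta_G(\hat u)$, and $\lambda$ lists $y^1,y^2,y^3,|y^1|^2$ for each family.

A cell of level $j$ contributes to $W$ a term of size at most $C2^{-j}\rho$, with derivative at most $C2^{-j}$. Its contributions to $h$ and $\Psi$ have size at most $C\rho$, and the latter has derivative at most $C$. Thus $h,\Psi,W,\lambda$ satisfy (K1)–(K3). Corollary 3.1(3) gives $\tilde D(t,a)=0$, so $\tilde D$ has the form (4.1) with $N=0$.

*Step 3: the lower bound.* Let $x\in Q$ and $|x-a|\le\sqrt\rho$. Then $a\in G$, so $p\in B_G$. We show that $K_Q\ge0$.

If $y=0$, this follows from Corollary 3.1(2). Otherwise $a\in3Q'$ for one cell $Q'$ of the family, with assigned $G'$ and $j'$. Then

$$2^jy=s(\zeta_{G'},\lambda',q'-p),\qquad s=2^{j-j'}\chi_{Q'}(a),\quad|\lambda'|\le2,\quad q'\in B_{G'}.$$

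Since labels have first coordinate $1$, we have $|s\zeta_{G'}-\zeta_G|\ge c(|s-1|+|\zeta_{G'}-\zeta_G|)$. There are three cases.

- If the labels agree, then $G'=G$ and $s\le1$. The first four terms in the bracket sum to $(1-s)(h_G-p\cdot\Theta_G)+sK_G\ge0$.
- If $j'\ne j$, those terms sum to at least $-Cs\,2^{-6j}$. The last term is at least $cs\,2^{-5j}$.
- If $j'=j$ and the labels differ, then $s\le1$ and $\rho_{Q'}\le C\sqrt\rho$. The point given by (c) for $Q'$ lies within $Cj\sqrt\rho\le\rho^{1/3}$ of $a_Q$, and hence in $G$. So $q'$ and $p+s\varepsilon_j(q'-p)$ lie in $B_G+\gamma_j\mathbb B$. The first four terms sum to at least $-C\sqrt{\gamma_j}$, and the last is at least $c\,2^{-3j}\gamma_j^{1/4}$.

Since $j\ge j_0$, we obtain $K_Q\ge0$ in each case.

If instead $|x-a|>\sqrt\rho$, then $|K_Q|\le C\rho\le\|\eta\||x-a|^{7/4}$. Therefore $D=\tilde D^+$ differs from $\tilde D$ by an $\eta$-negligible function, and is a kernel.

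*Step 4: the upper bound.* Let $x\in Q$. If $a\in2Q$, Corollary 3.1(3) and (d) give $K_Q\le R+C\varepsilon_j|x-a|$. If $a\notin2Q$ and $|a-a_Q|\le j\rho$, then (d) gives $K_Q\le R+C2^{-j}\rho\le R+C2^{-j}|x-a|$. Otherwise $K_Q\le C\rho\le C|x-a|/j$. Hence $D\le R+\|\eta\||x-a|$.

*Step 5: behaviour at $E$.* Let $x\to e\in E$ along a sequence. If $u(x)=o(|x-e|)$, then (4.4) is immediate. So assume that $|x-e|/|u(x)|$ is bounded.

For each large fixed $j$, the set $G$ in (4.5) eventually suits every cell containing $x$; condition (d) follows from (4.3). Hence the levels assigned to these cells tend to infinity. The assigned bodies eventually contain $B(e)$, by (b). They converge to $B(e)$, by (c) and upper semicontinuity. Now (4.4) follows from Corollary 3.1(1). □

## 5. Induction on the dimension of the subdifferential

Put $D_0(t,x)=\varphi(x)-\varphi(a)-p\cdot(x-a)$. For $r\ge1$, let $w_r(a)$ be the least $w$ such that $B(a)$ lies within distance $w$ of an affine subspace of dimension $r-1$. Put $w_0=1$. These functions are upper semicontinuous, and $w_{n+1}=0$.

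Suppose that $B(a)$ lies within distance $J$ of an $r$-plane, and let $P$ be the orthogonal projection onto the parallel subspace. If $v$ is a unit vector in that subspace, then $B(a)$ has width at least $2(w_r(a)-J)$ in the direction $v$. It follows that, for all $v$,

$$w_r(a)|Pv|\le\max_{p,p'\in B(a)}(p-p')\cdot v+2J|v|.\tag{5.1}$$

In particular, the projections for two such planes differ by at most $4J/w_r(a)$.

**Theorem 5.1.** *For $0\le r\le n+1$ there is $M$, depending only on $n$ and $r$, with the following property. Let $E$ be relatively closed in an open set $U\subset\Omega$, with $w_r$ locally bounded away from zero on $E$. For each tolerance $\eta$ on $U$ there is an $(E,\eta,M)$-kernel $D$ such that:*

1. *$\Psi$ and $W$ are everywhere differentiable;*
2. *$D\le D_0^++\|\eta\||x-a|$;*
3. *$D(t,x)=D_0(t,x)+o(|x-a|)$ as $x\to a$, for each $t$ with $a\in E$.*

**Proof.** If $r=n+1$, then $E$ is empty and we take $D=0$. Assume the result for $r+1$. It suffices to obtain $C\eta$ in place of $\eta$. We may assume that $\eta\le w_r$ on $E$ and that $\eta\le\operatorname{dist}(\cdot,\mathbb R^n\setminus U)^2$.

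*Step 1: singularities of higher dimension.* We construct open sets $U=U_0\supset U_1\supset\cdots$, and mappings $\pi_k(a,p)=P_k(a)p+b_k(a)$ which are smooth for $a\in U_{k-1}$. Start with $\pi_1=p$.

At stage $k\ge1$, choose tolerances $J_k$ and then $\eta_k$ on $U_{k-1}$, with $\eta_k\le J_k\le2^{-k}\eta$ and with $J_k$ decreasing in $k$. Steps 2 and 3 impose further smallness conditions, each involving only objects already chosen. Put

$$E_k=\{a\in E\cap U_{k-1}:w_{r+1}(a)\ge J_k(a)\},\qquad U_k=U_{k-1}\setminus E_k.$$

Let $D_k$, with data $h_k,\Psi_k,W_k,\lambda_k$, be given by induction for $U_{k-1},E_k,\eta_k$.

Each point of $E\cap U_k$ has a neighbourhood on which $B(a)$ stays within $J_k(a)$ of a fixed $r$-plane. Take these neighbourhoods inside $\{\operatorname{dist}(\cdot,E)<2^{-k}\eta\}$. On each of them use the affine projection onto its plane, and on $U_k\setminus E$ use the identity. Average these mappings by a partition of unity to obtain $\pi_{k+1}$. Then $P_{k+1}$ is symmetric, $|P_{k+1}|\le1$, and

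$$|p-\pi_{k+1}(a,p)|\le J_k(a)\quad\text{for }a\in U_k,\ p\in B(a).$$

Set $\pi_{k+1}=p$ for $a\notin U_k$. By (5.1),

$$|P_j-P_k|\le C2^{-k}\quad\text{on }E\cap U_{j-1},\quad j\ge k\ge2.\tag{5.2}$$

Below, the data of $D_k$ are multiplied by finitely many smooth factors which are chosen before $\eta_k$. We take $\eta_k$ so small that the products with these factors, and with their derivatives, are bounded by

$$2^{-k}\min\{\eta,\operatorname{dist}(\cdot,\mathbb R^n\setminus U_{k-1})^2\}.\tag{5.3}$$

*Step 2: summing with a bounded number of coordinates.* Put

$$Y_k=P_k\Psi_k,\qquad\tilde h_k=h_k-b_k\cdot\Psi_k,\qquad Z_k=(W_k,\Psi_k),\qquad\mu_k=(\lambda_k,\,p-\pi_k).$$

For small $\eta_k$, Lemma 4.1(i) gives

$$D_k=\Delta\tilde h_k-p\cdot\Delta Y_k-\mu_k\cdot\Delta Z_k+N_k,\tag{5.4}$$

where $N_k$ is $2^{-k}\eta$-negligible. We have $|\mu_1|\le\eta_1$, and $|\mu_k|\le2J_{k-1}$ for $k\ge2$. Hence

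$$D_k=\Delta\tilde h_k-p\cdot\Delta Y_k+O(2^{-k}|x-a|).\tag{5.5}$$

Lemma 4.1(i) with constant $\nu$ also gives

$$\Delta Y_k=P_k(a)\Delta\Psi_k+O(2^{-k}|x-a|)\quad\text{for }a\in U_{k-1}.\tag{5.6}$$

We now merge all the terms $\mu_k\cdot\Delta Z_k$ of one parity into a single term. Write $j\prec k$ if $j<k$ and $k-j$ is even. We define positive smooth factors $\beta_k$ recursively, and set $\tilde\mu_k=\mu_k/\beta_k(a)$ and $\tilde Z_k=\beta_kZ_k$, extended by zero.

Put $U_{-1}=U$. On $U_{k-2}$ the coefficient $\sum_{j\prec k}\tilde\mu_j$ is affine, say equal to $A_k(a)(p,1)$. Choose $\beta_k$ on $U_{k-2}$ with $\beta_k(1+|A_k|)\le2^{-k}$. This choice is made before that of $J_{k-1}$. Put $V_k=A_k^{\mathrm T}\tilde Z_k$. By (5.3), $\tilde Z_k$ and $V_k$ are everywhere differentiable, with derivatives bounded by $C2^{-k}$.

Take $J_{k-1}$ (or $\eta_1$, if $k=1$) so small that $|\tilde\mu_k|\le2^{-k}\eta$ and that $\tilde\mu_k\cdot\Delta\sum_{j\prec k}\tilde Z_j$ is $2^{-k}\eta$-negligible. Lemma 4.1(ii) permits this, since the sum is smooth on $U_{k-2}$. By Lemma 4.1(i), we can take $\eta_k$ so small that

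$$\Big(\sum_{j\prec k}\tilde\mu_j\Big)\cdot\Delta\tilde Z_k-(p,1)\cdot\Delta V_k\qquad\text{and}\qquad\tilde\mu_k\cdot\Delta\tilde Z_k-\mu_k\cdot\Delta Z_k$$

are $2^{-k}\eta$-negligible. Summing over one parity gives, up to a $C\eta$-negligible error,

$$\sum\mu_k\cdot\Delta Z_k=\Big(\sum\tilde\mu_k\Big)\cdot\Delta\sum\tilde Z_k-(p,1)\cdot\Delta\sum V_k.\tag{5.7}$$

The sums $\sum\tilde Z_k$ and $\sum V_k$ are $C$-Lipschitz and everywhere differentiable. All these sums are locally finite on $U\setminus E$.

*Step 3: bounds for the sum.* Let $k\ge2$. For $e\in E_k$, compare property (3) of $D_k$ at two subgradients $p,p'$. This gives $|(\Psi_k'(e)-I)^{\mathrm T}(p-p')|\le C\eta_k(e)$. Together with (4.2), (5.1) and (5.3), it yields

$$|Y_k'-P_k|\le C2^{-k}\ \text{ on }E_k,\qquad|Y_k'|<C2^{-k}\ \text{ on }E\cap U_k.\tag{5.8}$$

The second inequality persists on a neighbourhood of $E\cap U_k$. For $j>k$, take $\eta_j$ so small that $\{x\in U_{j-1}:\operatorname{dist}(x,E)\le\eta_j(x)\}$ lies in that neighbourhood. At any point, at most one index $k\ge2$ then has $|Y_k'|\ge C2^{-k}$. Hence $Y=\sum Y_k$ and all its tails are $C$-Lipschitz.

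By (4.2), there is a tolerance $\rho$ on $U_{k-1}$ such that

$$\sum_{1\le j<k}D_j\le2^{-k}\|\eta\||x-a|\quad\text{whenever }|x-a|\le\max\{\rho(a),\rho(x)\}.$$

For all other pairs, a small choice of $\eta_k$ gives

$$D_k\le C(\eta_k(a)+\eta_k(x))+C\|\eta_k\||x-a|\le2^{-k}\|\eta\||x-a|.$$

Combining these alternatives with property (2) of $D_k$, by induction on the number of terms, we obtain

$$0\le\sum_{k>K}D_k\le D_0^++2^{1-K}\|\eta\||x-a|\qquad(K\ge0).\tag{5.9}$$

Put $\hat D=\sum_{k\ge1}D_k$. If $e\in E_k$, then (4.2) and (5.3) show that $Y$ is differentiable at $e$ and that $\hat D$ satisfies (3) there. Put $L(e)=Y'(e)$ at these points.

*Step 4: the remaining points.* Let $e\in E_\infty=E\cap\bigcap U_k$. Then $B(e)$ has dimension exactly $r$. Let $P$ be the orthogonal projection onto the subspace parallel to its affine hull, so that $|P_k(e)-P|\le C2^{-k}$. Define

$$L(e)=P+\sum_kY_k'(e),\qquad v(x)=Y(x)-Y(e)-\sum_kY_k'(e)(x-e).$$

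Let $a,x\to e$, and write $o$ for $o(|a-e|+|x-e|)$, uniformly in the subgradients. Each single $D_k(t,x)$ is $o$, by (4.2), and each $Y_k$ is smooth near $e$. Split the sums at an index $K$, apply (5.6), (5.9) and (5.5) to the tails, and let $K\to\infty$. For $t^*=(e,p^*)\in\Lambda$ we obtain, respectively,

$$(I-P)v(x)=o,\tag{5.10}$$

$$0\le\hat D(t^*,x)\le D_0(t^*,x)+o,\tag{5.11}$$

$$\hat D(t,x)=\hat D(t^*,x)-\hat D(t^*,a)+(p^*-p)\cdot\Delta v+o.\tag{5.12}$$

For $x\in E$ we have $P(x-e)=o(|x-e|)$. Otherwise, by (2.2) and upper semicontinuity, the sets $B(x)$ would accumulate in a proper face of $B(e)$ along some sequence in $E$. That would force $w_r(x)\to0$, contrary to the hypothesis.

So, for $x\in E$ and every $p^*\in B(e)$, both $D_0(t^*,x)$ and $\hat D(t^*,x)$ are $o(|x-e|)$. Then (5.12) with $a=e$ shows that $Pv(x)=o(|x-e|)$. With (5.10), this proves that $L(e)$ is a derivative of $Y$ relative to $E$.

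Set $L=0$ outside $U$. By (5.2) and (5.8), $L$ is the uniform limit, on the closed set $E'=E\cup(\mathbb R^n\setminus U)$, of the functions

$$\sum_{k\le K}Y_k'+\mathbf 1_{U_K}P_{K+1}.$$

These are bounded by $C$ and are of the first Baire class, so the same holds for $L$. Let $\bar Y$ be the extension of $Y|_{E'}$ given by Lemma 2.3, and put $u=\bar Y-Y$. This mapping is $C$-Lipschitz, smooth on $U\setminus E$, and zero elsewhere.

*Step 5: the missing singularities.* Put $R=D_0^++2\|\eta\||x-a|-\hat D$. It vanishes for $x=a$, and it is nonnegative by (5.9). We verify (4.3). At $e\in E_k$ it is immediate, since $u(x)=o(|x-e|)$.

At $e\in E_\infty$ we have $u(x)=P(x-e)-v(x)+o$. By (5.12) with $a=e$, the quantity $(D_0-\hat D)(t^*,x)+p^*\cdot u(x)$ is independent of $p^*\in B(e)$, up to $o$. By (2.1) and (5.11), the infimum of $(D_0-\hat D)(t^*,x)$ over $p^*$ is $o$. Therefore

$$(D_0-\hat D)(t^*,x)=\sigma_{B(e)}(u(x))-p^*\cdot u(x)+o.\tag{5.13}$$

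Given $p\in B(a)$, let $p^*$ be the nearest point of $B(e)$. Then $p-p^*\to0$, and $D_0(t^*,a)=o$ by (2.1) and (2.2). Thus $D_0(t,x)=D_0(t^*,x)+o$. Also $\hat D(t,x)\le\hat D(t^*,x)+o$, by (5.12). These two facts and (5.13) give (4.3).

Let $D^\perp$, with data $\Psi^\perp$ and $W^\perp$, be given by Proposition 4.1. Put $D=\hat D+D^\perp$. By (5.4) and (5.7), this is an $(E,C\eta,C)$-kernel.

Its mapping $W$ consists of $W^\perp$ and the two sums $\sum\tilde Z_k$. Its mapping $\Psi$ is $Y+\Psi^\perp$ minus the first $n$ components of $\sum V_k$. At each $e\in E$, (4.4) gives $Y+\Psi^\perp=\bar Y+o(|x-e|)$ and $W^\perp=o(|x-e|)$. So $\Psi$ and $W$ are differentiable at the points of $E$. They are smooth on $U\setminus E$, and they vanish to second order at points outside $U$. This proves (1).

Property (2) follows from $D^\perp\le R+\|\eta\||x-a|$. Property (3) follows from (4.4), together with Step 3 on each $E_k$ and with (5.13) on $E_\infty$. □

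**Proof of Theorem 2.1.** Apply Theorem 5.1 with $r=0$, $E=U=\Omega$ and $\eta=1$. By Lemma 2.2, the negligible part of the kernel satisfies $N\le\kappa(t)\cdot(x-a)+\ell(a)\cdot\Delta\Phi$. Put

$$H=(\Psi,W,\mathrm{id},\Phi),\qquad y(t)=(p,\lambda(t),-\kappa(t),-\ell(a)).$$

Since $D\ge0$, we have $h(x)\ge h(a)+y(t)\cdot(H(x)-H(a))$, with equality at $x=a$. Hence

$$f_0(z)=\sup_{t\in\Lambda}\,[h(a)+y(t)\cdot(z-H(a))]$$

is finite, convex and $C$-Lipschitz, and $h=f_0\circ H$ on $\Omega$.

Thus $\varphi-h$ is $C$-Lipschitz. It is everywhere differentiable, because $D_0-D=o(|x-a|)$ and all the other terms of $D_0-D$ are differentiable at $x=a$. Take $F=(H,\varphi-h)$ and $f(z,z_0)=f_0(z)+z_0$, and rescale. □

## 6. Applications to multi-objective programming

**Corollary 6.1.** *Suppose that the functions $\varphi_i,\psi_j$ in* (MP) *are locally Lipschitz, regular and semismooth near the compact convex set $X\subset\mathbb R^n$. Then, near $X$,*

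$$\varphi_i=f_i\circ F_i,\qquad\psi_j=g_j\circ G_j,$$

*where $f_i,g_j:\mathbb R^m\to\mathbb R$ are convex, $F_i,G_j:\mathbb R^n\to\mathbb R^m$ are Lipschitz and differentiable, and $m$ depends only on $n$. Moreover $\partial f_i(F_i(a))F_i'(a)=\partial^0\varphi_i(a)$ for $a\in X$, and likewise for the constraints.*

**Proof.** Apply Theorem 2.1 on a convex neighbourhood of $X$. Multiply the inner mappings by a smooth cutoff equal to $1$ near $X$. The two sets in the last assertion are compact and convex, and both have support function $\varphi_i'(a;\cdot)$. □

In particular, the corollary applies to objectives of the form in Example 1.3. It also applies to constraints $G(x,y)\le0$, $y\in T$, of that type, each such family becoming a single composite constraint. The multiplier rule of [8, Theorem 2.1] for the resulting problem is the Fritz John rule with the Clarke subdifferentials of the original data. The representation does not supply the null space condition of [8], which remains an additional hypothesis in the sufficiency and duality results there.

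The function $-|x|$ shows that regularity cannot be omitted from Theorem 2.1, since directional derivatives of convex composite functions are sublinear. The next example shows the same for semismoothness.

**Example 6.1.** Let $\phi$ equal $1$ outside $(-1,0)$ and $-1$ on $(-1/2,0)$, with $|\phi|\le1$ and $\phi$ smooth away from $0$. Let $I_i$, $i\ge2$, be the disjoint intervals with centres $2^{-i}$ and radii $4^{-i}$. Put $\phi_0=1$. Obtain $\phi_k$ from $\phi$ by placing on every $I_i$ a horizontally rescaled copy of $\phi_{k-1}|_{[-1,1]}$. Obtain $\phi_\infty$ from $\phi$ by placing such a copy of $\phi_i$ on $I_i$.

Let $\varphi$ be a primitive of $\phi_\infty$. It is $1$-Lipschitz. It is smooth except at $0$ and at the centres of the nonconstant copies, and at each such point $e$ we have $\varphi'(e;v)=|v|$. So $\varphi$ is Clarke regular everywhere.

Suppose that $\varphi=f\circ F$ near $0$, with $f$ convex on $\mathbb R^m$ and $F$ Lipschitz and differentiable. At each singular point $e$ there is a difference $y(e)$ of two elements of $\partial f(F(e))$ with $y(e)\cdot F'(e)=2$. By monotonicity, as $x\downarrow e$ the sets $\partial f(F(x))$ accumulate in the face of $\partial f(F(e))$ exposed by $F'(e)$. Hence $y(x)\cdot F'(e)\to0$ along singular points $x\downarrow e$.

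We can therefore choose successively singular points $e_1<\dots<e_{m+1}$ such that the entries $y(e_k)\cdot F'(e_j)$ with $k>j$ are arbitrarily small. The diagonal entries equal $2$, and the others are uniformly bounded. This matrix has rank $m+1$, which is impossible. So $\varphi$ is not convex composite near $0$, for any inner dimension.

The last example, of a kind given by Spingarn [15], shows that Theorem 2.1 fails for continuously differentiable inner mappings.

**Example 6.2.** Let $k$ be smooth and nonconvex, with $|k'|\le1$ and $k(s)=|s|$ for $|s|\ge1$. Put $\varphi(x,y)=x^2k(y/x^2)$ for $x\ne0$, and $\varphi(0,y)=|y|$.

This function is locally Lipschitz and smooth off the origin, and $\partial^0\varphi(0)=\{0\}\times[-1,1]$. Both $\varphi$ and $\nabla\varphi\cdot(x,y)$ equal $|y|+O(x^2)$. So (2.1) and (2.2) hold, and Theorem 2.1 applies.

If $\varphi=f\circ F$ with $f$ convex and $F$ of class $C^1$, then the midpoint convexity inequality would hold, up to $o(r)$, on segments of length $r$ shrinking to the origin. Since $k$ is nonconvex, this fails on vertical segments of length comparable to $x^2$. Thus the weak differentiability assumption of [7, 8] is essential for the model to contain all regular semismooth programs.
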